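\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Near}{\mathsf{E}}

\title{Faster Model Checking and Tight Support Bounds\\ for Rational Ensemble Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Objective:} Rational Ensemble Logic (QEL) specifies temporal patterns in annotated records. Zhang et al.\ showed that a fixed formula is checked on a record of size $N$ in polynomial time, and in time $O(N^{2k+1})$ if it is one block of $k$ quantifiers over a quantifier-free matrix. We improve both statements.
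\textbf{Methods:} We express windows of variable length by order alone, and evaluate nested modalities along a whole line of parameter values in one sweep. Time counts arithmetic operations, and formulas are fixed.
\textbf{Results:} The one-block bound becomes $O(N^{2k}\log N)$. When modalities apply only to closed formulas, $O(N^{k+1})$ becomes $O(N^k\log N)$. The set of all times at which a closed formula of quantifier rank $r$ holds is computed in time $O(N^{3^r}\log N)$, whatever the modal depth, and this set can have $\Omega(N^{3^r})$ components. A block of $k$ quantifiers over a matrix of rank $r$ is decided in time $O(N^{K}\log N)$, where $K=2k\cdot3^r$. For some such formula, time $O(N^{K-\delta})$ with $\delta>0$ would refute the $K$-Orthogonal Vectors hypothesis.
\textbf{Conclusions:} In the worst case over formulas of a given rank, the exponent for computing truth sets is optimal unconditionally, and the exponent for deciding a block is optimal under that hypothesis.
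\end{abstract}

\section{Introduction}\label{sec:intro}

A cohort query applies one small specification to many large records, so its cost is governed by the exponent of the record size. \citet{source} introduced Rational Ensemble Logic (QEL) for such queries over electrophysiology annotations. A record is a labeled interval ensemble (LINE). A specification combines displacements, time windows, Boolean connectives, and quantifiers over rational offsets and durations.

Their main complexity result \citep[Theorem~3]{source} has two parts. Every fixed formula is checked in polynomial time, with an unspecified exponent; the procedure pays for one quantifier elimination at every modality. A single block of $k$ quantifiers over a quantifier-free matrix is checked in time $O(N^{2k+1})$, by listing $O(N^{2k})$ candidate assignments and scanning the record once for each.

This paper replaces the scan by $O(\log N)$ amortized operations per candidate, and extends the result to arbitrary nestings of quantifiers and modalities. It is not enough to update the truth sets of subformulas from one candidate to the next. For example, the truth set of $p''\wedge\Diamond_1(p\wedge p'_x)$ can gain and lose $\Theta(N)$ intervals at each of $\Theta(N^2)$ values of $x$, and further modalities may depend on it. We therefore keep these sets implicit.

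\begin{table}[ht]
\centering\small
\caption{Model-checking time for a fixed closed formula on a record of size $N$.}\label{tab:bounds}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Formula & \citet{source} & This paper\\
\midrule
One block of $k$ variables, quantifier-free matrix & $O(N^{2k+1})$ & $O(N^{2k}\log N)$\\
The same, modalities on closed formulas only & $O(N^{k+1})$ & $O(N^{k}\log N)$\\
Prenex, with blocks of sizes $k_1,\dots,k_\omega$ & polynomial & $O(N^{2k_1(k_2+1)\cdots(k_\omega+1)}\log N)$\\
One block of $k$ variables, matrix of rank $r$ & polynomial & $O(N^{2k\cdot3^r}\log N)$\\
Any formula of rank $r$ & polynomial & $O(N^{3^r}\log N)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

All statements concern fixed formulas. The \emph{rank} of a formula is the nesting depth of its quantifiers, with modalities not counted.

\begin{description}
\item[C1 (Windows as order properties).] Along a line of parameter values, nested windows and displacements reduce to a first-order property of a labeled linear order. One sweep evaluates this property along the whole line (Propositions~\ref{prop:sweep} and~\ref{prop:closure}).
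\item[C2 (Computation).] Two exponents, read off the syntax of a formula, bound the time needed to compute its truth set and its evidence set (Theorem~\ref{thm:main}). They give the bounds of Table~\ref{tab:bounds}.
\item[C3 (Lower bounds).] For each rank, some formulas have truth sets and evidence sets whose sizes match these times up to the logarithm. For the decision problem, the exponents in the first and fourth rows of Table~\ref{tab:bounds} are optimal under the $K$-Orthogonal Vectors hypothesis. For $r\ge1$, a smaller exponent in the last row would beat meet-in-the-middle for $(2\cdot3^r)$-SUM (Theorem~\ref{thm:lower}).
\end{description}

\subsection{Organization}

Section~\ref{sec:background} recalls QEL and related work. Section~\ref{sec:frames} counts the linear conditions on which a formula depends, and Section~\ref{sec:moving} develops the sweep. Section~\ref{sec:mc} states the two theorems and their limits. Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

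\section{Background}\label{sec:background}

\subsection{Records and Formulas}

We use the definitions of \citet{source}. A LINE $\varepsilon$ assigns to each label $p$ a finite set of disjoint intervals, with union $|\varepsilon(p)|$. Endpoints are rational or infinite, finite endpoints may be open or closed, and singletons are intervals. The size $N$ is the number of stored endpoints plus $2$.

A point-term $u$ is a sum of variables and rational constants. A radius $t$ is a sum of positive rational constants and absolute values $|u|$. Each variable has a declared domain, $\Q$, $\Q_{>0}$, or $\Q\setminus\{0\}$, and values in these domains are \emph{admissible}. Under an assignment of the free variables, truth at a time $y$ is given by
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
y\models p & y\in|\varepsilon(p)|,\\
y\models\theta_u & y+u\models\theta,\\
y\models\Diamond_t\theta & y'\models\theta\text{ for some }y'\in[y,y+t),\\
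y\models\exists\bz\,\theta & y\models\theta\text{ for some admissible value of }\bz=(z^1,\dots,z^k),
\end{array}
\]
with the usual clauses for $\neg$ and $\wedge$. We call $\exists\bz\,\theta$ a \emph{block} of size $k\ge1$, and treat $\vee$, $\Box_t=\neg\Diamond_t\neg$, and $\forall\bz=\neg\exists\bz\neg$ as abbreviations. Radii are required to be positive on admissible assignments. We apply the same clauses to inadmissible values of the free variables, where a radius may be $0$ and its window is then empty.

The \emph{support} of $\theta$ under an assignment is the set of times at which it holds. If $\theta$ has free variables among $\bx=(x^1,\dots,x^k)$, an \emph{evidence set} at the reference point $q$ is a finite set of admissible rational assignments that meets every admissible cell of some hyperplane arrangement, on whose cells admissibility and truth at $q$ are constant. Cells of all dimensions are included. Such a set, with the truth values at its points, decides both $\exists\bx\,\theta$ and $\forall\bx\,\theta$.

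Finite unions of intervals are stored in canonical form, as sorted lists of maximal intervals. Complement, intersection, displacement, and the dilation $\Diamond_tA=\{y\mid[y,y+t)\cap A\ne\emptyset\}$ take linear time on such lists \citep[Proposition~2 and Algorithm~1]{source}. For $t>0$, the dilation of an interval keeps its right boundary and replaces its left endpoint $a$ by the open endpoint $a-t$.

As in \citet{source}, an arithmetic operation or comparison on rationals costs one step. Every time value that our algorithms compute is given by an expression of bounded size in the input. On inputs of $O(\log N)$ bits, the bounds therefore hold on a word RAM as well.

\subsection{Earlier Work}

\emph{Ensemble Logic and signal logics.} \citet[Theorem~2]{source} introduced evidence sets for QEL. They found $O(N^2)$ boundary hyperplanes for quantifier-free formulas, and showed that $\Diamond_1(p\wedge p'_x)$ needs that many. Lemma~\ref{lem:frame} extends their count, and our lower bounds iterate their example. \citet{droste} prove polynomial data complexity for the discrete logic over a finite active domain. Quantifier elimination also underlies parameter identification for signal temporal logic \citep{asarin} and polynomial-time monitoring of fixed formulas of signal first-order logic \citep{bakhirkin}.

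\emph{Quantifier elimination.} Test terms with infinitesimals are due to \citet{loos}. Exponents of the form $\prod(k_i+1)$ for prenex formulas appear in \citet{bpr}; applying such bounds to the first-order translation of QEL treats modalities as further quantifiers. That exponents can grow exponentially with the number of quantifiers goes back to \citet{weispfenning} and \citet{davenport}. The base $3$ obtained here comes from the interaction of quantifiers with windows.

\emph{Sweeps and words.} Our data structure combines the segment tree with cover counts of \citet{bentley} and the maintenance of products in a finite monoid \citep{frandsen}. Replacing a metric by order on shifted copies of predicates is an idea used by \citet{ouaknine} for bounded time and constant radii. Here the radii vary, and their ratios are unbounded.

\emph{Fine-grained complexity.} \citet{gokaj} relate $k$-SUM to linear arithmetic whose quantifiers range over finite input sets, whereas QEL quantifiers range over infinite domains. Encoding a pair of vectors by one translation, as in Theorem~\ref{thm:lower}, follows reductions such as that of \citet{bringmann}.

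\section{Frames and Test Terms}\label{sec:frames}

From now on, constants in $O(\cdot)$ depend only on the QEL formula being checked.

\subsection{Two Exponents}

\begin{definition}[Exponents]\label{def:exp}
The pair $(\alpha(\theta),\beta(\theta))$ is $(1,1)$ for an atom. Negation and displacement preserve the pair, and conjunction takes the componentwise maximum. If $\eta$ has the pair $(a,b)$, the remaining cases are as follows, where $\bz$ has $k$ components:
\[
\Diamond_t\eta:\ \begin{cases}(a,a)&\text{if $\eta$ is closed},\\(a,2a)&\text{otherwise};\end{cases}
\qquad
\exists\bz\,\eta:\ \begin{cases}(a+kb,\,a+kb)&\text{if $\exists\bz\,\eta$ is closed},\\(a+kb,\,(k+1)b)&\text{otherwise}.\end{cases}
\]
\end{definition}

By induction, $\alpha\le\beta\le2\alpha$, and $\alpha=\beta$ for closed formulas. Only blocks increase $\alpha$, and a block of size $k$ multiplies it by at most $2k+1\le3^k$. Hence a formula of rank $r$ satisfies
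\begin{equation}\label{eq:rank}
\alpha\le3^r,\qquad\beta\le2\cdot3^r.
\end{equation}

\subsection{Frames}

A \emph{frame} for $\theta$ is a list of rational affine functions, of the free variables $\bx$ of $\theta$ and the time $y$, whose signs determine the truth of $\theta$. A member is \emph{timed} if its coefficient of $y$ is nonzero.

\begin{lemma}[Frames]\label{lem:frame}
A formula with exponents $(\alpha,\beta)$ has a frame with $O(N^\beta)$ members, of which $O(N^\alpha)$ are timed. Their linear parts belong to a finite set that depends only on the formula. The frame can be listed in time $O(N^\beta)$, and its timed members in time $O(N^\alpha)$.
\end{lemma}

\begin{proof}
For an atom, take $y-e$ for each finite endpoint $e$. Negation keeps the frame, conjunction joins two frames, and displacement substitutes $y+u$ for $y$. In the other two cases, let $\eta$ have exponents $(a,b)$.

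For $\Diamond_t\eta$, scale the timed members of the frame of $\eta$ to the form $y-f(\bx)$. Add the argument of each absolute value in $t$, the $O(1)$ affine functions $t'$ obtained from $t$ by choosing signs for these arguments, and all functions $y-f+t'$. If $\eta$ is not closed, also add all differences $f-f'$; if it is closed, the $f$ are constants and their order is already fixed. The signs of the untimed members now determine a description of the support of $\eta$ as a union of points $f(\bx)$ and open intervals with endpoints among the $f(\bx)$ and $\pm\infty$. They also determine a $t'$ that equals $t$, and whether $t=0$. Membership of $y$ in the dilation then depends only on the signs of $y-f$ and $y-f+t'$. There are $O(N^a)$ timed members, obtained from timed members alone, and $O(N^{2a})$ differences.

For $\exists\bz\,\eta$, add $z^1,\dots,z^k$ to the frame of $\eta$, so that its signs also determine the admissibility of $\bz$. It suffices to determine which sign patterns some $\bz$ realizes. For given $(\bx,y)$, a pattern is a system of rational linear equations and strict inequalities in $\bz$, and is solvable over $\Q$ iff it is solvable over $\R$. By Helly's theorem in $\R^k$, this holds iff every subsystem of at most $k+1$ conditions is solvable. Fourier--Motzkin elimination expresses the solvability of a subsystem by the signs of $O(1)$ linear combinations of its functions. These combinations are free of $\bz$, and their coefficients depend only on the linear parts. Collect them for all choices of at most $k+1$ members and all choices of signs. There are $O(N^{(k+1)b})$ choices. A timed combination requires a choice that includes a timed member, and there are $O(N^{a+kb})$ of those. If the block is closed, the untimed combinations are constants and need not be generated.
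\end{proof}

\subsection{Test Terms}

It is convenient to compute with infinitesimals. For an ordered $\Q$-vector space $G\supseteq\Q$, let $G^+=G\oplus\Q\iota$, ordered lexicographically, so that $\iota$ is positive and smaller than every positive element of $G$. Below, $G$ is obtained from $\Q$ by a bounded number of these extensions, and its operations take constant time.

Nontrivial divisible ordered abelian groups admit quantifier elimination \citep[Section~3.1]{marker}, so the inclusions $\Q\subseteq G\subseteq G^+$ preserve the truth of first-order formulas. On a given record, the satisfaction clauses are first-order. Thus QEL formulas can be evaluated over $G$, their truth does not change on passing to $G^+$, and frames and the interval operations remain valid.

A linear inequality with rational coefficients and constant term in $G^+$ can be \emph{restricted} to $G$. For example, for $g\in G$ the condition $g<e+\lambda\iota$ means $g\le e$ if $\lambda>0$, and $g<e$ otherwise. Restriction takes constant time and keeps the coefficients.

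Let $\eta$ have exponents $(a,b)$, let $\bz=(z^1,\dots,z^k)$, and let $\bw=(\bx,y)$ collect the other variables and the time. Let $H$ be the frame of $\eta$ together with $z^1,\dots,z^k$, and write $\bn_h\in\Q^k$ for the coefficients of $\bz$ in $h\in H$. Fix a finite set $\Delta\subseteq\Q^k$ that realizes every possible sign pattern of the forms $\bn_h\cdot\bz$. By Lemma~\ref{lem:frame}, it can be chosen independently of the record.

For $k$ members $B\subseteq H$ with linearly independent vectors $\bn_h$, let $\bv_B(\bw)$ be the value of $\bz$ at which they all vanish. The \emph{test terms} are
\[
\tau(\bw)=\bv_B(\bw)+\iota\,\bd\qquad(\bd\in\Delta).
\]
A test term is \emph{timed} if $B$ has a timed member; otherwise it does not depend on $y$. There are $O(N^{kb})$ test terms, of which $O(N^{a+(k-1)b})$ are timed. Their linear parts belong to a fixed finite set. Write $\eta^\tau(\bw)$ for the statement that $\tau(\bw)$ is admissible and $\eta$ holds at $\bw$ with $\bz=\tau(\bw)$.

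\begin{lemma}[Test terms]\label{lem:test}
For all $\bw$ and $\bz$ over $G$, there is a test term $\tau$ such that every member of $H$ has the same sign at $(\bw,\tau(\bw))$ as at $(\bw,\bz)$. Consequently, $\exists\bz\,\eta$ holds at $\bw$ over $G$ iff some $\eta^\tau(\bw)$ holds over $G^+$.
\end{lemma}

\begin{proof}
Suppress $\bw$. Consider the points $\bv\in G^k$ at which every $h\in H$ vanishes or has the sign of $h(\bz)$. Choose one at which as many members as possible vanish. Suppose that the vectors $\bn_h$ of the vanishing members do not span $\Q^k$, and take a nonzero rational direction orthogonal to them. Some member of $H$, for instance a coordinate, is not constant in this direction. Move $\bv$ along this line to the nearest zero of such a member. No sign is reversed and one more member vanishes, a contradiction. Hence $\bv=\bv_B$ for some $B$.

The sign pattern of the values $\bn_h\cdot(\bz-\bv)$ is realized over $G$, hence over $\Q$, and hence by some $\bd\in\Delta$. If $h(\bv)\ne0$, then $h(\bv+\iota\bd)$ has the sign of $h(\bv)$, which is that of $h(\bz)$. If $h(\bv)=0$, it has the sign of $\bn_h\cdot(\bz-\bv)=h(\bz)$. This proves the first assertion and one direction of the second. For the other direction, a witness over $G^+$ implies one over $G$.
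\end{proof}

\section{Moving Interval Ensembles}\label{sec:moving}

When the assignment moves along a line with parameter $s$, a support sweeps out a set $A\subseteq G^2$ with fibers $A(s)=\{y\mid(s,y)\in A\}$. This section represents such sets implicitly. Here a \emph{line} is a function $f(s)=e+\lambda s$ with $e\in G$ and $\lambda\in\Q$, and $M\ge2$ is a size parameter.

\subsection{Presentations and Descriptions}

\begin{definition}[Presentation]\label{def:pres}
A \emph{trapezoid} is a set $\{(s,y)\mid s\in J,\ f(s)\prec y\prec' g(s)\}$. Its \emph{base} $J$ is an interval, its \emph{sides} $f,g$ are lines, and $\prec,\prec'\in\{<,\le\}$. Either side may be absent, and the sides may coincide. An \emph{$M$-presentation} of $A$ consists of
\begin{enumerate}
\item a list of $O(M)$ lines, possibly with repetitions, that have $O(1)$ distinct slopes; and
\item $O(M^2)$ trapezoids with union $A$, whose sides are entries of the list, such that for every $s$ each entry is a side of $O(1)$ trapezoids whose bases contain $s$.
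\end{enumerate}
\end{definition}

\begin{definition}[Description]
An \emph{$M$-description} of $A$ on an interval $I$ consists of $M$-presentations of $O(1)$ sets $A_1,\dots,A_h$ and a first-order formula $\Phi(y)$ of size $O(1)$, such that $\Phi$ defines $A(s)$ in the labeled order $(G,<,A_1(s),\dots,A_h(s))$ for every $s\in I$.
\end{definition}

The formula $\Phi$ uses order and unary predicates, but no addition. We need two standard consequences of Ehrenfeucht--Fra\"iss\'e games \citep{rosenstein}. Fix the labels and a number $\rho$, and let the \emph{type} of a labeled linear order be the set of sentences of quantifier depth at most $\rho$ that it satisfies. First, there are finitely many types, and they form a monoid under concatenation, with the empty order as identity. Second, all nonempty dense orders without endpoints that carry the same constant labeling have the same type.

The lines of a description cut each fiber into points and open intervals, called \emph{cells}. Moving $y$ within an open cell changes neither its labels nor the types of the orders to its left and right. Therefore $A(s)$ is a union of cells, and its boundary points lie on the lines of the description.

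\begin{proposition}[Sweep]\label{prop:sweep}
Given an $M$-description of $A$ on $I$ and a line $g$, the set $\{s\in I\mid g(s)\in A(s)\}$ can be computed in time $O(M^2\log M)$.
\end{proposition}

\begin{proof}
Add the graph of $g$ as a further presented set. The condition becomes a sentence of bounded depth $\rho$, so it suffices to find the type of every fiber.

\emph{Positions.} Let $\mathcal L$ be the set of distinct lines, and put
\[
\pi_s(y)=\#\{f\in\mathcal L\mid f(s)<y\}+\#\{f\in\mathcal L\mid f(s)\le y\}.
\]
This is a monotone map into the \emph{positions} $0,\dots,2|\mathcal L|$, and the nonempty preimages of positions are exactly the cells. If $i$ lines are strictly below $f(s)$ and $\mu$ lines pass through it, then $f(s)$ has position $2i+\mu$, and the adjacent open cells have positions $2i$ and $2i+2\mu$. For each $f$, sort the $O(M)$ values of $s$ at which another line crosses it. The numbers $i$ and $\mu$ are constant between consecutive crossings, and one pass finds them there and at the crossings.

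\emph{Flags.} On each of these pieces of the $s$-axis, give the position of $f$ the flag ``point'' and the positions of the adjacent open cells the flag ``open.'' Next, cut the base of every trapezoid at the crossings on its sides. Each of the $O(M)$ list entries has $O(M)$ crossings, and each crossing cuts $O(1)$ trapezoids with that entry as a side. Thus there are $O(M^2)$ pieces in total. On each piece, the fiber of the trapezoid is the preimage of a constant range of positions, which we flag with the name of its set $A_j$.

We now have $O(M^2)$ flagged ranges, each active on an interval of $s$. A position flagged ``point'' or ``open'' is a cell, whose type is determined by its flags. Assign the identity to every other position. The type of the fiber is the product over all positions, in order.

\emph{Maintaining the product.} Build a balanced binary tree on the positions. Store an active range at the $O(\log M)$ maximal subtrees that it covers, using one counter per flag at each node. Let $C_v$ be the set of flags with a positive counter at $v$. For each set $X$ of flags, store the product $T_v(X)$ of the positions below $v$, computed as if the proper ancestors of $v$ contributed the flags $X$. At a leaf, this is the type given by $X\cup C_v$, with an arbitrary value for inconsistent flags. At a node with children $v_1,v_2$,
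\[
T_v(X)=T_{v_1}(X\cup C_v)\cdot T_{v_2}(X\cup C_v).
\]
Each table has constant size. Inserting or deleting a range changes $O(\log M)$ tables, and the type of the fiber is $T_{\mathrm{root}}(\emptyset)$. Sort the endpoints of the activity intervals, perform the updates in order, and read the root at every endpoint and on every open interval that the endpoints delimit.
\end{proof}

\subsection{Windows as Order Properties}

Let $t>0$. A finite set $Z\subseteq G$ is \emph{$t$-clustered} if it is a union of clusters $Z_1<\dots<Z_m$, each of diameter less than $t$, with consecutive clusters at distance at least $t$. Subsets and translates of such a set are again $t$-clustered.

\begin{lemma}[Clustered windows]\label{lem:window}
If $Z$ is $t$-clustered, then $(y,y+t)$ meets $Z$ iff
\begin{equation}\label{eq:window}
\exists v\in Z-t\ \ \exists z\in Z\ \bigl[\,v<y<z\ \wedge\ \neg\exists z'\in Z\ \exists v'\in Z-t\ (v<z'\le v'<z)\,\bigr].
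\end{equation}
\end{lemma}

\begin{proof}
Given $z\in Z\cap(y,y+t)$, take $v=z-t$. If $z'\in Z$ and $v'\in Z-t$ lie in $(v,z)$, then $z'$ and $v'+t$ are at distance less than $t$ from $z$, and so belong to its cluster. Hence $v'+t-z'<t$, that is, $v'<z'$. This proves~\eqref{eq:window}.

Conversely, let $v\in Z_i-t$ and $z\in Z_j$ witness~\eqref{eq:window}. If $j<i$, then $z\le v$. If $i<j$, then $z'=\max Z_i$ and $v'=\min Z_j-t$ form a forbidden pair. So $i=j$. If $z<y+t$, then $z$ lies in $(y,y+t)$. Otherwise $y\le z-t<v+t<y+t$, and $v+t\in Z$ lies there.
\end{proof}

Any finite set splits into a few $t$-clustered sets. Since $t$ moves during the sweep, we need a splitting that rarely changes. The proof uses the folklore fact that $m$ points determine only $O(m)$ scales of distance.

\begin{lemma}[Stable colorings]\label{lem:color}
Let $E\subseteq G$ have $m\ge1$ points. In time $O(m^2\log(m+1))$, one can partition the positive elements of $G$ into at most $m$ intervals, and give for each a $3$-coloring of $E$ whose color classes are $t$-clustered for every $t$ in that interval.
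\end{lemma}

\begin{proof}
Assume $m\ge2$. Sort the distances between distinct points. Let $d_1$ be the least one, and let $d_{i+1}$ be the least distance that is at least $2d_i$, stopping at $d_\ell$ when there is none. Join a pair of points at distance $d_i$ by an edge, for each $i$. Since $d_1+\dots+d_{i-1}<d_i$, the triangle inequality excludes a cycle. Thus $\ell\le m-1$.

Use the intervals $(0,d_1],(d_1,d_2],\dots,(d_\ell,\infty)$. On the first, any coloring works, with singleton clusters. On the interval with left endpoint $d_i$, cover $E$ greedily by groups $E\cap[e_j,e_j+d_i)$, where $e_j$ is the first uncovered point, and give group $j$ the color $j\bmod3$. Each group has diameter less than $d_i<t$. Since $e_{j+3}\ge e_j+3d_i$, points in different groups of one color are at distance more than $2d_i$. Such points do not exist if $i=\ell$; otherwise their distance is at least $d_{i+1}\ge t$. Each coloring takes $O(m)$ time.
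\end{proof}

\begin{proposition}[Closure of descriptions]\label{prop:closure}
Let $A,A'$ have $M$-descriptions on $I$, and let $u,t$ be lines with $t>0$ on $I$. In time $O(M^2\log M)$, one can compute $M$-descriptions on $I$ of the sets with fibers
\[
G\setminus A(s),\qquad A(s)\cap A'(s),\qquad A(s)-u(s),\qquad\Diamond_{t(s)}A(s).
\]
The constants in the new descriptions depend only on those in the given ones.
\end{proposition}

\begin{proof}
The Boolean cases are immediate. For displacement, subtract $u$ from every line and keep the formula; this is correct because translation preserves order.

For dilation, consider each slope $\lambda$ in the description of $A$, and apply Lemma~\ref{lem:color} to the set $E_\lambda$ of intercepts of the lines with that slope. For each color $j$, put
\[
C_{\lambda,j}=\{(s,e+\lambda s)\mid s\in I,\ e\in E_\lambda\text{ has color $j$ in the coloring for }t(s)\}.
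\]
Since $t$ is affine, $I$ splits into $O(M)$ intervals with a constant coloring. So $C_{\lambda,j}$ is a union of $O(M^2)$ segments, with disjoint bases on each line, and this is an $M$-presentation. Its fibers are $t(s)$-clustered.

The boundary $\partial A(s)$ is first-order definable from $A(s)$ and the order. Hence the set $Z$ with fibers $Z(s)=\partial A(s)\cap C_{\lambda,j}(s)$ has an $M$-description, and so does its displacement by $t$. By Lemma~\ref{lem:window}, the condition that $(y,y+t(s))$ meets $Z(s)$ has one too. The $O(1)$ sets $Z(s)$ cover $\partial A(s)$, because boundary points lie on the lines of the description.

Finally, $A(s)$ is a finite union of intervals. An open interval that contains a boundary point meets $A(s)$, and one that contains none lies inside or outside $A(s)$. Therefore $y\in\Diamond_{t(s)}A(s)$ iff one of the following holds: $y\in A(s)$; some interval $(y,y')$ with $y'>y$ lies in $A(s)$; or $(y,y+t(s))$ meets $\partial A(s)$. Each of the three conditions has an $M$-description.
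\end{proof}

\section{Model-Checking Algorithm}\label{sec:mc}

A \emph{path} is a map $s\mapsto(\bx(s),y(s))$ each of whose coordinates is a line. The \emph{trace} of $\theta$ on the path is the set of $s$ such that $\theta$ holds at time $y(s)$ under the assignment $\bx(s)$.

The algorithm computes supports, traces, and presentations by mutual recursion. A block is handled by substituting its test terms. The trace of a modality over a formula with free variables is obtained from presentations of the atoms and outermost blocks below it, followed by a sweep. An evidence set is evaluated by covering its points with paths. Appendix~\ref{app:main} gives every case.

\subsection{Complexity Analysis}

\begin{theorem}[Data complexity]\label{thm:main}
Fix a QEL formula $\theta$ with exponents $(\alpha,\beta)$. On a LINE of size $N$, the following hold with deterministic algorithms.
\begin{enumerate}
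\item The support of $\theta$ under a given assignment has $O(N^\alpha)$ intervals and can be computed in time $O(N^\alpha\log N)$.
\item The trace of $\theta$ on a given path has $O(N^\beta)$ intervals and can be computed in time $O(N^\beta\log N)$.
\item Let the free variables of $\theta$ be among $\bx=(x^1,\dots,x^k)$, where $k\ge1$, and let $q\in\Q$. An evidence set of size $O(N^{k\beta})$, with the truth value at each of its points, can be computed in time $O(N^{k\beta}\log N)$. This decides $\exists\bx\,\theta$ and $\forall\bx\,\theta$ at $q$, and gives a rational witness or counterexample when one exists.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:table}
The bounds in the last column of Table~\ref{tab:bounds} hold. They also hold for checking every record of a database, with $N$ the sum of the record sizes.
\end{corollary}

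\begin{proof}
A quantifier-free formula has $\beta\le2$, and $\beta=1$ if its modalities apply only to closed formulas. A block of size $k_i$ multiplies $\beta$ by at most $k_i+1$. With~\eqref{eq:rank}, Part~3 gives the first four rows and Part~1 gives the last. For databases, use $\sum_iN_i^c\log N_i\le N^c\log N$ for $c\ge1$.
\end{proof}

\subsection{Lower Bounds}

In the \emph{$K$-Orthogonal Vectors} problem ($K$-OV), the input is $K$ lists of $n$ vectors in $\{0,1\}^d$. A solution chooses one vector from each list so that in every coordinate some chosen vector is $0$. The \emph{$K$-OV hypothesis} states that for no $\delta>0$ can a word RAM decide the existence of a solution in time $n^{K-\delta}d^{O(1)}$. In $K$-SUM, the input is $K$ sets of $n$ integers, and the question is whether one can choose an element from each so that the sum is $0$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
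Let $r\ge0$ and $k\ge1$, and put $D=3^r$ and $K=2kD$.
\begin{enumerate}
\item Some closed formula of rank $r$ has a support consisting of $\Omega(N^D)$ isolated points, on arbitrarily large records.
\item There is a formula $\chi$ of rank $r$ with $k$ free variables such that every $K$-OV instance can be converted, in time $O(nd)$, into a LINE of size $O(nd)$ with endpoints of $O(\log(nd))$ bits. The assignments that satisfy $\chi$ at $0$ are in bijection with the solutions of the instance.
\item For some closed formula of rank $r$, the problem $2D$-SUM reduces in linear time to model checking on a LINE of size $O(n)$.
\end{enumerate}
In particular, every evidence set for $\chi$ at $0$ has $\Omega(N^K)$ points on suitable arbitrarily large records. Under the $K$-OV hypothesis, no word RAM decides $\exists\bx\,\chi$ in time $O(N^{K-\delta})$ for any $\delta>0$.
\end{theorem}

\begin{proof}
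See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Scope and Assumptions}

The lower bounds on the sizes of supports and evidence sets are unconditional. Those for decision problems are reductions, and their force depends on the problems reduced from.

By the reduction of \citet{williams}, a failure of the $K$-OV hypothesis would decide the satisfiability of CNF formulas with $\nu$ variables and unrestricted clause width in time $(2-\delta')^\nu$, up to a polynomial factor, for some $\delta'>0$. We do not assume the fixed-width Strong Exponential Time Hypothesis, which has been reported false. \citet{kundu} discuss those reports and list the unrestricted-width hypothesis among the ones that they do not rule out. For $r\ge1$, Part~3 shows that time $O(N^{D-\delta})$ would improve polynomially on the meet-in-the-middle bound $O(n^D\log n)$ for $2D$-SUM. Such improvements are now known for odd numbers of summands \citep{alman,chan}; we know of none for even numbers.

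All lower bounds concern particular formulas, and other formulas of the same rank can be much easier. We do not claim that the exponents in the second and third rows of Table~\ref{tab:bounds} are optimal. The constants depend on the monoid of types and can be very large, so the results concern asymptotic data complexity; we report no implementation.

\section{Conclusion}\label{sec:conclusion}

For a fixed QEL formula, an evidence set can be evaluated at logarithmic cost per candidate, however deeply its modalities are nested. Each level of quantifier rank at most triples the exponent for computing a support, and some formulas attain this growth. Two questions remain: whether the logarithmic factor can be removed, and whether the decision exponent $k$ can be lowered for $k\ge2$ when modalities apply only to closed formulas.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

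By Lemma~\ref{lem:frame}, canonical supports have $O(N^\alpha)$ intervals and canonical traces have $O(N^\beta)$ intervals, over every $G$. We prove the following statements together by induction on $\theta$, for every $G$. Each block introduces at most two infinitesimals, so only boundedly many are used.
\begin{description}
\item[(S)] A support can be computed in time $O(N^\alpha\log N)$.
\item[(T)] A trace can be computed in time $O(N^\beta\log N)$.
\item[(P)] If $\theta$ is an atom or a block, and the coordinates of $\bx(s)$ are lines, then an $N^\alpha$-presentation of $\{(s,y)\mid\theta\text{ holds at }(\bx(s),y)\}$ can be computed in time $O(N^{2\alpha}\log N)$.
\end{description}

\emph{Atoms, connectives, and displacement.} For an atom, sort and merge its intervals to obtain (S), and take their preimages under $y(s)$ to obtain (T). For (P), each interval gives one horizontal trapezoid. For negation, conjunction, displacement, and modalities, (S) follows from the linear-time interval operations. The same operations give (T) for negation and conjunction. The trace of $\eta_u$ is the trace of $\eta$ on the path $(\bx(s),y(s)+u(\bx(s)))$.

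\emph{Traces of modalities.} Let $\theta=\Diamond_t\eta$. Its \emph{leaves} are its outermost blocks and the atoms outside them. It is built from its leaves without quantifiers, and the terms used in this construction involve only free variables of $\theta$. Split the $s$-axis into $O(1)$ intervals $I$ on which each radius outside the leaves is affine in $s$, and is either positive or identically zero. Treat each $I$ separately. A diamond of radius zero is false.

If $\eta$ is closed, compute its support. For each of its $O(N^\alpha)$ intervals, the condition that $y(s)$ lies in the dilation by $t(s)$ consists of at most two linear inequalities, and so defines an interval of $s$. Sorting gives their union in time $O(N^\alpha\log N)$. Here $\beta=\alpha$.

If $\eta$ is not closed, put $M=N^\alpha$. Every leaf has first exponent at most $\alpha$, so (P) gives it an $M$-presentation. A bounded number of applications of Proposition~\ref{prop:closure} gives an $M$-description for $\theta$ on $I$. Proposition~\ref{prop:sweep}, with $g(s)=y(s)$, gives the trace in time $O(N^{2\alpha}\log N)$. Here $\beta=2\alpha$.

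\emph{Supports and traces of blocks.} Let $\theta=\exists\bz\,\eta$, where the block has size $k$ and $\eta$ has exponents $(a,b)$. By Lemma~\ref{lem:test}, it suffices to compute the required set for each $\eta^\tau$ over $G^+$, restrict it to $G$, and form the union. Substituting a test term into a path gives a path, on which admissibility defines $O(1)$ intervals. Thus a trace of $\eta^\tau$ has $O(N^b)$ intervals and takes time $O(N^b\log N)$.

For (S), fix $\bx$. Each of the $O(N^{kb})$ untimed test terms is constant in $y$, and needs one support of $\eta$. Each of the $O(N^{a+(k-1)b})$ timed test terms needs one trace, with $y$ as parameter. The total number of intervals is
\begin{equation}\label{eq:count}
O\bigl(N^{kb}\cdot N^a+N^{a+(k-1)b}\cdot N^b\bigr)=O(N^{a+kb}).
\end{equation}
Computing them, and sorting them to form the union, takes time $O(N^{a+kb}\log N)$.

For (T), if $\theta$ is closed, take the preimage of its support under $y(s)$. Otherwise compute one trace for every test term and form the union, in time $O(N^{(k+1)b}\log N)$.

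\emph{Presentations of blocks.} Keep this notation and put $M=N^{a+kb}$. For a test term $\tau$, let
\[
A_\tau=\{(s,y)\in(G^+)^2\mid\eta^\tau(\bx(s),y)\}.
\]
Substitute $\bx(s)$ and $\tau$ into $H$. The signs of the resulting functions of $(s,y)$ determine membership in $A_\tau$. Let $\mathcal L_\tau$ consist of the distinct zero lines of those functions that depend on $y$, together with the line $y=0$, and put $m_\tau=|\mathcal L_\tau|$. Always $m_\tau=O(N^b)$. If $\tau$ is untimed, only timed members of $H$ contribute, and $m_\tau=O(N^a)$. As in~\eqref{eq:count}, $\sum_\tau m_\tau=O(M)$, and the sets $\mathcal L_\tau$ are found in time $O(M\log M)$. Together they have $O(1)$ slopes, since the linear parts of frames and test terms come from fixed finite sets.

For $f\in\mathcal L_\tau$, let $f^{\uparrow}(s)$ be the least value of a line of $\mathcal L_\tau$ that is strictly above $f(s)$, or $+\infty$ if there is none. Define $f^{\downarrow}(s)$ symmetrically. Among the lines of one slope, the next one above $f$ changes only when $f$ crosses a line of that slope. Between consecutive crossings on $f$, the function $f^{\uparrow}$ is therefore the minimum of $O(1)$ fixed lines. So the $s$-axis splits into $O(m_\tau)$ intervals on each of which $f^{\uparrow}$ is a single line or $+\infty$. Sorting finds these in time $O(m_\tau\log N)$, and the same holds for $f^{\downarrow}$.

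For fixed $s$, membership in $A_\tau$ is constant on each of
\[
(f^{\downarrow}(s),f(s)),\qquad\{f(s)\},\qquad(f(s),f^{\uparrow}(s)).
\]
Let $\iota'$ be the new infinitesimal of $(G^+)^+$. For $s\in G^+$, the three truth values are those of $\eta^\tau$ at $y=f(s)-\iota'$, $y=f(s)$, and $y=f(s)+\iota'$, because the signs agree. Compute these three traces and restrict them to $G^+$. Overlaying them with the pieces of $f^{\downarrow}$ and $f^{\uparrow}$ gives $O(N^b)$ trapezoids for $f$, in time $O(N^b\log N)$. Over all $f\in\mathcal L_\tau$, their union is $A_\tau$.

At a given $s$, at most three trapezoids made for $f$ have $s$ in their base. A line $g\in\mathcal L_\tau$ is a side of one of them only if $f=g$ or $f(s)\in\{g^{\downarrow}(s),g^{\uparrow}(s)\}$. There are $O(1)$ such $f$, because distinct lines through one point have distinct slopes. Hence the multiplicity condition of Definition~\ref{def:pres} holds.

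Concatenate the lists $\mathcal L_\tau$, keeping entries for different $\tau$ separate, and restrict all trapezoids to $G$. Restriction preserves slopes and the multiplicity condition. By Lemma~\ref{lem:test}, the union is the required set. There are $O(M)$ entries and $O(MN^b)=O(M^2)$ trapezoids, computed in time $O(M^2\log N)$. This completes the induction and proves Parts~1 and~2.

\emph{Part~3.} Apply Lemma~\ref{lem:test} to $\theta$ over $\Q$, with $\bx$ in the role of $\bz$ and with $y=q$. The $O(N^{k\beta})$ points $\bv_B+\iota\bd$ realize the sign pattern of every cell of the arrangement of $H$. Removing one member from $B$ leaves $k-1$ independent equations, whose solution line, shifted by $\iota\bd$, contains the point. For $k=1$ this line is the whole axis. There are $O(N^{(k-1)\beta})$ such shifted lines. Compute the trace of $\theta$ on each by (T), and find the truth value at every point by binary search. This takes time $O(N^{k\beta}\log N)$.

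It remains to make the points rational. Replace $\iota$ in $\bv_B+\iota\bd$ by a rational $\kappa>0$ such that $\kappa\,|\bn_h\cdot\bd|<|h(\bv_B)|$ for every $h\in H$ that does not vanish at $\bv_B$. This preserves all signs. Group the members of $H$ by their $O(1)$ linear parts and sort each group once by constant term. The least nonzero value of $|h(\bv_B)|$, and hence a suitable $\kappa$, is then found by $O(1)$ binary searches; if there is no such value, take $\kappa=1$. Discarding the inadmissible points leaves the required evidence set. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Near\theta:=(\Diamond_2\theta)_{-1}$. This formula holds at $y$ iff $\theta$ holds somewhere in $[y-1,y+1)$. A \emph{copy} of a formula is obtained by replacing its labels with fresh ones.

\begin{lemma}[Sumsets]\label{lem:sumset}
For $D=3^r$, there is a closed formula $\sigma^r$ of rank $r$ with the following property. Given finite sets $A_1,\dots,A_D\subseteq(-\frac1{2D},\frac1{2D})$, one can construct in linear time a LINE of size $O(1+\sum_i|A_i|)$ on which the support of $\sigma^r$ is $A_1+\dots+A_D$.
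\end{lemma}

\begin{proof}
Let $\sigma^0$ be an atom. Given three copies $\sigma,\sigma',\sigma''$ of $\sigma^r$, put
\[
\sigma^{r+1}:=\exists x\,\bigl[\,\sigma_x\wedge\Near(\sigma'\wedge\sigma''_x)\,\bigr],
\]
where $x$ ranges over $\Q$. Suppose that the copies have supports $X,X',X''\subseteq(-\frac12,\frac12)$. If $\sigma^{r+1}$ holds at $y$, then some $x\in X''-X'$ has $y+x\in X$, so $y\in X+X'-X''$. Conversely, let $y=\xi+\xi'-\xi''$ with $\xi\in X$, $\xi'\in X'$, and $\xi''\in X''$. Take $x=\xi''-\xi'$. Then $y+x=\xi$, the formula $\sigma'\wedge\sigma''_x$ holds at $\xi'$, and $|y-\xi'|<1$. Thus the support is $X+X'-X''$. Apply the induction hypothesis to the three thirds of the list of sets, negating the sets in the last third.
\end{proof}

\emph{Part~1.} Take $A_i=\{a\,n^{i-1}/(2Dn^D)\mid a=0,\dots,n-1\}$. The record has size $\Theta(n)$, and the sumset has $n^D$ points.

\emph{Part~2.} Let $v_{i,0},\dots,v_{i,n-1}$ be the $i$th list, for $1\le i\le K$, and number the coordinates $0,\dots,d-1$. Put
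\[
\gamma=\frac1{8dD},\qquad w_i=\frac{\gamma\,n^{i-1}}{2n^K}.
\]
Divide the lists into $2k$ groups of $D$ lists each. A choice of one vector $v_{i,a_i}$ from each list of a group has the \emph{code} $\sum_ia_iw_i\in[0,\gamma/2)$, where $i$ ranges over the group. If $c$ and $c'$ are codes from two specified distinct groups, then $c'-c$ determines both choices. Indeed, an integer relation $\sum_i\delta_in^{i-1}=0$ with all $|\delta_i|<n$ is trivial.

For $1\le g\le2k$, let $\gamma_g=\gamma$ if $g$ is even and $\gamma_g=0$ otherwise. Define
\begin{align*}
C^g&=\{\gamma_g+c\mid c\text{ is a code of group }g\},\\
U^g&=\{4j\gamma+\gamma_g+c\mid 0\le j<d,\ c\text{ codes vectors of group $g$ that are all $1$ in coordinate $j$}\}.
\end{align*}
The set $C^g$ is the sumset of the $D$ sets $\{aw_i\mid0\le a<n\}$, with $\gamma_g$ added to one summand. Replacing the set for list $i$ by $\{4j\gamma+aw_i\mid v_{i,a}[j]=1\}$ gives another sumset. Since a number $4j\gamma+c$ determines $j$ and the choice of vectors, the intersection of these $D$ sumsets is $U^g$. All summands lie in $[0,4d\gamma)=[0,\frac1{2D})$. By Lemma~\ref{lem:sumset}, $C^g$ and $U^g$ are therefore the supports of fixed closed formulas of rank $r$, on a record of size $O(nd)$. We use the same names for these formulas.

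Let a further label $R$ hold exactly at the points $4j\gamma$ with $0\le j<d$. With variables $x^1,\dots,x^k$ of domain $\Q_{>0}$, put
\[
\chi:=\bigwedge_{i=1}^k\Near\bigl(C^{2i-1}\wedge(C^{2i})_{x^i}\bigr)\ \wedge\
\neg\,\Near\Bigl(R\wedge\bigwedge_{i=1}^k\Diamond_{|x^i|}\bigl(U^{2i-1}\wedge(U^{2i})_{x^i}\bigr)\Bigr).
\]
At time $0$, the first $k$ conjuncts say that each $x^i$ equals $\gamma+c'-c$, for codes $c$ and $c'$ of groups $2i-1$ and $2i$. Assignments with this property are in bijection with the choices of one vector from each of the $K$ lists. They satisfy $\gamma/2<x^i<3\gamma/2$.

Fix such an assignment, an index $i$, and a coordinate $j$. The window $[4j\gamma,4j\gamma+x^i)$ contains exactly those points of $U^{2i-1}$ that have the form $4j\gamma+\tilde c$ for a code $\tilde c$. Displacement by $x^i$ takes such a point to a point $4j'\gamma+\gamma+\tilde c'$ of $U^{2i}$ iff
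\[
4(j-j')\gamma=(\tilde c'-\tilde c)-(c'-c).
\]
The right side has absolute value less than $\gamma$. The equation therefore holds iff $j'=j$, $\tilde c=c$, and $\tilde c'=c'$. Hence the $i$th diamond holds at $4j\gamma$ iff all vectors chosen in groups $2i-1$ and $2i$ are $1$ in coordinate $j$. The last conjunct of $\chi$ thus says that there is no coordinate in which all $K$ chosen vectors are $1$. This gives the bijection with solutions. The construction takes time $O(nd)$, and its numbers have $O(\log(nd))$ bits.

\emph{Part~3.} Scale the $2D$ sets by a common factor into $(-\frac1{2D},\frac1{2D})$. Let a copy $\sigma$ of $\sigma^r$ define the sum of the first $D$ sets, and let a copy $\sigma'$ define the negative of the sum of the others. Then $\Near(\sigma\wedge\sigma')$ holds at $0$ iff the instance has a solution.

\emph{Consequences.} In Part~2, take $d=1$ and let all vectors be zero. Then $N=\Theta(n)$, and exactly $n^K$ assignments satisfy $\chi$ at $0$. A cell on which $\chi$ is true is convex and finite, so it is a single point. Every evidence set therefore contains all $n^K$ assignments. Finally, an algorithm that decides $\exists\bx\,\chi$ in time $O(N^{K-\delta})$, where we may assume $\delta\le1$, solves $K$-OV in time $O((nd)^{K-\delta})$. \qed

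\end{document}
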